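\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[noadjust]{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill\IEEEQED\par\medskip}

\begin{document}
\title{Learning the Law of an Unobserved Effect: Information Rates under a Specified Dependence between Potential Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the conditional {\it distribution} of the individual treatment effect $Y^{(1)}-Y^{(0)}$ can be learned from observational data, in Kullback-Leibler (KL) risk. Alaa and van der Schaar proposed this criterion and gave its optimal rate for independent Gaussian noise, where only a mean is unknown. We show that the same rate is optimal, up to a factor $\log^3 n$, when both outcome distributions are unknown. We assume unconfoundedness, uniform overlap, a feature density bounded below, and a specified copula for the potential outcomes whose density has a Lipschitz square root (independence is an example). The outcome densities are bounded, have exponential tails, and vary smoothly with known sets of features. In the outcome variable they need only an $L_1$ modulus of continuity of some order $s>0$, and {\it the exponent of the rate does not depend on $s$}. For independent potential outcomes, small $s$ and enough smoothness in the features, this rate is polynomially faster than the best rate for either outcome distribution. It is then also polynomially faster than the best rate of a learner who is given $n$ true individual effects in place of the data. The main tool is a theorem with no smoothness assumption. If two independent variables on $\{1,\dots,N\}$ have all their probabilities $O(1/N)$, then $k$ samples of each determine the law of their difference to squared Hellinger error $O(\log(Nk)/k)$. This order is optimal for large $N$ with $k^2\le N\le e^k$.
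\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{patient} who is offered a treatment wants to know how likely it is to help, how likely it is to harm, and by how much. These are questions about the distribution of the individual effect $Y^{(1)}-Y^{(0)}$ among subjects with the same features. The minimax theory of heterogeneous effects has mostly concerned the mean of this distribution.

Alaa and van der Schaar \cite{AS} proposed a criterion that addresses the whole distribution. They score a procedure by the KL divergence between the true conditional law of the effect and the predicted law, and they call the speed at which this risk decays the {\it information rate}. They found that the optimal rate is the regression rate of the more complex response surface, whatever the selection bias. In their model the noises are independent Gaussians of known variance. The law of the effect is therefore known up to a shift, and learning it amounts to learning its mean.

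Once the noise model is removed, there are two reasons to expect a slower rate. First, no individual effect is ever observed, so the law of the effect must be assembled from the laws of the two potential outcomes. Second, those laws are conditional densities, which can be learned only very slowly if they are irregular in the outcome variable.

This paper shows that the expected slowdown does not occur. The dependence between the potential outcomes cannot be identified, so we take it as specified, through a regular copula. For bounded outcome densities with exponential tails, smooth dependence on the features and any positive order of continuity in the outcome, the whole law of the effect can be learned at the regression rate, up to logarithmic factors. The next Section outlines the results.

\section{Summary of the Results}
Section \ref{model} defines the model. The law of $Y^{(\omega)}$ depends on $d_\omega$ features with smoothness $\alpha_\omega$, and has an order of continuity $s>0$ in the outcome variable. Put
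\begin{equation}\label{beta}
\beta=\frac{2\alpha_0}{2\alpha_0+d_0}\wedge\frac{2\alpha_1}{2\alpha_1+d_1}.
\end{equation}

In Section \ref{rates} we show that the optimal KL risk in this model lies between constant multiples of $n^{-\beta}$ and $n^{-\beta}\log^3n$ (Theorem 1). We then compare it with two other problems, for independent potential outcomes and $s\le1/2$. Learning the law of one potential outcome has risk of order at least $n^{-2s/(2s+1)}$. Learning the law of the effect from $n$ observed effects has risk of order at least $n^{-(4s+1)/(4s+2)}$ (Theorem 2).

In Section \ref{procedure} we construct the procedure. We first solve the problem without features, for bounded distributions on a finite grid (Theorem 3). We then localize the solution in the feature space and tune it from the data. The result attains the upper bound without knowing $\alpha_0$, $\alpha_1$ or the propensity score (Theorem 4).

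\section{Related Work}
For the conditional {\it mean} of the effect, the analysis of \cite{AS} has been refined by Gao and Han \cite{GH}, Kennedy {\it et al.} \cite{KBRW}, Hou and Li \cite{HL}, and Liu and Neykov \cite{LN}. These works exploit a mean effect that is smoother than the response surfaces. They do not treat its distribution.

The distribution of the effect is not determined by the two marginal laws \cite{HSC,FP}. A common practice is to fix the dependence between the potential outcomes and to vary it in a sensitivity analysis \cite{LDM}. Conformal methods give prediction intervals for individual effects \cite{LC}, and Jonkers {\it et al.} \cite{Jon} convolve two predictive distributions under independence. We know of no earlier minimax rate for the conditional density of the effect when the outcome laws are unknown.

The closest statistical work has no features. Frees \cite{Frees} discovered that the density of a function of several independent observations can be estimated at the parametric rate. His idea was developed for convolutions in \cite{SC,SW,GM,CCN}. These results smooth the empirical convolution, or convolve smoothed estimates. For the parametric rate they require enough regularity to control the smoothing bias, and they measure error in $L_p$-type norms. Thus the observation that a convolution can be easier to learn than its factors is theirs. What is new here is that no threshold on the regularity is needed, even for the Hellinger and KL losses, and that this remains true with features, selection bias and dependent potential outcomes.

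Our proof borrows several ideas. Matrix concentration for random shifts is the method of Landau and Russell \cite{LR} for the Alon-Roichman theorem \cite{AR}. Replacing a sparse measure by a bounded one with similar convolutions is the transference idea of additive combinatorics \cite{Green}. Diagonal rescaling of a bilinear form is familiar from Grothendieck's theorem \cite{Pisier}, and we choose the scaling by the optimality condition of Kiefer and Wolfowitz \cite{KW}. We also use a bounded Hellinger test function as in \cite{BB}, and Lepski's selection rule \cite{Lepski}.

\section{The Law of the Individual Effect in Observational Data}\label{model}
For nonnegative functions or vectors, let $H(u,v)=\|\sqrt u-\sqrt v\|_2$. This is a metric, and it does not increase under Markov kernels. Its square is jointly convex and is at most $\|u-v\|_1$. For probability densities, $H^2\le\KL$.

\subsection{The Causal Model}
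The dataset $\mathcal D_n$ consists of $n$ independent copies of $(X,\omega,Y^{(\omega)})$. Here $X\in[0,1]^d$ is the feature vector, $\omega\in\{0,1\}$ is the treatment, and $Y^{(0)},Y^{(1)}$ are real potential outcomes. The propensity score is $\gamma(x)=\mathbb P(\omega=1\,|\,X=x)$. Given $X=x$, the outcome $Y^{(\omega)}$ has density $p_\omega(y|x)$ and distribution function $F_\omega(y|x)$.

Fix $\eta\in(0,1/2]$, $s\in(0,1]$, an integer $\ell\ge1$, and $\alpha_0,\alpha_1\in(0,\ell]$. Fix also a constant $L$, large enough in terms of $d$ and $\ell$ that the examples used for the lower bounds belong to the model.
\begin{itemize}
\item {\bf Condition 1 (assignment):} $(Y^{(0)},Y^{(1)})$ is independent of $\omega$ given $X$. The propensity score is measurable and satisfies $\eta\le\gamma\le1-\eta$. The density of $X$ is at least $1/L$.
\item {\bf Condition 2 (dependence):} Given $X=x$, the potential outcomes have joint density
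\[
p_0(y_0|x)\,p_1(y_1|x)\,c\big(F_0(y_0|x),F_1(y_1|x)\big),
\]
where $c$ is a known copula density and $\sqrt c$ is $L$-Lipschitz on $[0,1]^2$.
\end{itemize}
The choice $c\equiv1$ is the conditional independence used in \cite{AS}. Any smooth positive copula density on the closed square, such as a Frank or Plackett density, is allowed when $L$ is large enough. Rank invariance and correlated Gaussian copulas are not covered.

\subsection{Nonparametric Outcome Distributions}
\begin{itemize}
\item {\bf Condition 3 (outcomes):} For all $x$, $\omega$ and $u\in\mathbb R$,
\[
p_\omega(\cdot|x)\le L,\qquad \int e^{|y|/L}p_\omega(y|x)\,dy\le L,\qquad \|p_\omega(\cdot+u|x)-p_\omega(\cdot|x)\|_1\le L|u|^s .
\]
\item {\bf Condition 4 (features):} $p_\omega(y|x)$ depends only on a known set of $d_\omega\ge1$ coordinates of $x$. For each cube $Q\subset[0,1]^{d_\omega}$ of side $h$, there is a measurable $\pi_\omega(y|x)\ge0$ with
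\[
H\big(p_\omega(\cdot|x),\pi_\omega(\cdot|x)\big)\le Lh^{\alpha_\omega}\quad\text{for all }x\in Q.
\]
For each $y$, the function $\pi_\omega(y|\cdot)$ is a polynomial of degree less than $\ell$ whose maximum on $Q$ is at most twice its minimum.
\end{itemize}
We write $\mathcal M$ for the set of laws that satisfy Conditions 1--4.

Condition 4 holds in two standard situations, after enlarging $L$. The first is that $\alpha_\omega\le1$ and $x\mapsto p_\omega(\cdot|x)$ is $\alpha_\omega$-H\"older in the metric $H$. Then $\pi_\omega$ can be taken constant in $x$.

The second allows any $\alpha_\omega$. Suppose that the support does not depend on $x$, and that $x\mapsto\log[p_\omega(y|x)/p_\omega(y|0)]$ has $\alpha_\omega$-H\"older norm at most $G(y)\ge1$. Suppose also that each conditional moment of $G(Y^{(\omega)})$ is bounded uniformly in $x$. Where $G(y)h^{\alpha_\omega\wedge1}$ is below a small constant, let $\pi_\omega(y|\cdot)$ be the Taylor polynomial of $p_\omega(y|\cdot)$ at a point of $Q$. It varies by less than a factor of two, and its relative error is $O(G(y)^{\ell}h^{\alpha_\omega})$. For the other $y$, let $\pi_\omega=0$. These have probability $O(h^{2\alpha_\omega})$ by Markov's inequality.

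The second situation includes the Gaussian model of \cite{AS} with H\"older response surfaces, for which $G(y)$ is of order $1+|y|$. It also includes smooth tilts of very irregular densities. Note that Condition 4 concerns the whole conditional law. A smooth location shift of an irregular density may satisfy it only with a smaller exponent than that of the shift.

\subsection{Information Rates}
The conditional density of $Y^{(1)}-Y^{(0)}$ is
\begin{equation}\label{q}
q(t|x)=\int p_0(y|x)\,p_1(y+t|x)\,c\big(F_0(y|x),F_1(y+t|x)\big)\,dy .
\end{equation}
A {\it predictive rule} maps $\mathcal D_n$ to a conditional density $\hat q(t|x)$, possibly with randomization. The posterior predictive density of any prior is such a rule.

\head{Definition 1. (Optimal Information Rate)} The optimal information rate of $\mathcal M$ is the order of
\[
I_n^*=\inf_{\hat q}\ \sup_{\mathcal M}\ \E_{\mathcal D_n}\E_X\,\KL\big(q(\cdot|X)\,\|\,\hat q(\cdot|X)\big),
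\]
where $X$ is the feature vector of a new subject. \done

We write $\lesssim$ and $\gtrsim$ for inequalities up to constants that depend only on the constants of the model. Statements about $\mathcal M$ are for all sufficiently large $n$.

\section{Optimal Information Rates for the Law of the Effect}\label{rates}
Our main result determines the exponent of $I_n^*$.

\head{Theorem 1. (Optimal Information Rate)} Under Conditions 1--4, with $\beta$ as in (\ref{beta}),
\[
n^{-\beta}\ \lesssim\ I_n^*\ \lesssim\ n^{-\beta}(\log n)^{1+2\beta}.
\]
{\bf Proof.} See Appendix A. \done

The exponent is the one given in \cite[Eq.~(7)]{AS} for Gaussian noise. Up to logarithms, nothing is paid for not knowing the shapes of the outcome distributions. The order $s$, the copula and the amount of selection bias affect only the constants in these bounds.

The Theorem has a direct Bayesian consequence. For any prior on $\mathcal M$, the posterior predictive density minimizes the prior average of the KL risk. That average is therefore $O(n^{-\beta}\log^3n)$ for {\it every} prior on $\mathcal M$, however it links the two arms and the propensity score.

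The next Theorem shows that this rate cannot in general be explained by learning the two arms, or by imitating supervised learning.

\head{Theorem 2. (Two Harder Problems)} Let $c\equiv1$ and $s\le1/2$.
\begin{enumerate}
\item[(a)] The minimax KL risk over $\mathcal M$ for estimating $p_1$, or $p_0$, from $\mathcal D_n$ is $\gtrsim n^{-2s/(2s+1)}$.
\item[(b)] The minimax KL risk over $\mathcal M$ for estimating $q$ from $n$ independent copies of $(X,Y^{(1)}-Y^{(0)})$ is $\gtrsim n^{-(4s+1)/(4s+2)}$.
\end{enumerate}
{\bf Proof.} See Appendix B. \done

\begin{table}[h]
\centering
\caption{Minimax KL risks over $\mathcal M$, for $c\equiv1$ and $s\le1/2$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Target & Data & Risk & Exponent as $s\to0$\\
\midrule
Law of one potential outcome & Observational & $\gtrsim n^{-2s/(2s+1)}$ & $0$\\
Law of the effect & True individual effects & $\gtrsim n^{-(4s+1)/(4s+2)}$ & at most $1/2$\\
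Law of the effect & Observational & $n^{-\beta}$, up to logarithms & $\beta$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} collects the rates. If $\alpha_\omega/d_\omega>2s+1/2$ for both arms, the last row is polynomially smaller than the other two. A learner who never sees an effect then outperforms one who sees nothing but effects. In particular, the covering argument of Yang and Barron \cite{YB}, applied to the class of effect laws, cannot give Theorem 1, because its bound is achieved by the supervised learner.

Two parts of Condition 3 cannot simply be dropped. If $Y^{(0)}$ were allowed to be constant, learning $q$ would be problem (a). If the modulus of continuity were removed altogether, the minimax risk for $c\equiv1$ would not tend to zero, as shown at the end of Appendix C.

\section{Rate-adaptive Learning of the Law of the Effect}\label{procedure}
\subsection{Two Samples without Features}
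Let $N\ge2$ and $\Lambda\ge1$. Let $\mathcal S$ be the set of probability vectors on $\{1,\dots,N\}$ whose entries are at most $\Lambda/N$. Given known weights $\kappa(a,b)\in[0,1]$, define
\begin{equation}\label{star}
(u\star v)(t)=\sum_{b-a=t}u(a)\,v(b)\,\kappa(a,b),\qquad |t|<N.
\end{equation}
For $\kappa\equiv1$ this is the law of a difference of independent variables. The weights will later carry the copula.

We observe independent $A_1,\dots,A_k$ whose laws have average $\mu\in\mathcal S$, and independent $B_1,\dots,B_k$ whose laws have average $\nu\in\mathcal S$. Let $\mu_k$ and $\nu_k$ be the empirical distributions. For $\delta\in(0,1)$, put
\begin{equation}\label{eps}
\tau=\log(42Nk/\delta),\qquad \varepsilon=\Lambda\tau/k .
\end{equation}
When $N\gg k$, neither $\mu$ nor $\nu$ can be learned. When $N\gg k^2$, even $\mu_k\star\nu_k$ is useless, since it has at most $k^2$ atoms. We look for bounded distributions that behave like the samples when combined with any bounded partner.

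\head{Definition 2. (Plausible Pair)} A pair $(\mu',\nu')\in\mathcal S^2$ is {\it plausible} if, for all $u,v\in\mathcal S$,
\begin{align}
H(\mu_k\star v,\ \mu'\star v)&\le40\sqrt\varepsilon+\tfrac12H(\mu'\star v,\ \mu'\star\nu'),\label{pl1}\\
H(u\star\nu_k,\ u\star\nu')&\le40\sqrt\varepsilon+\tfrac12H(u\star\nu',\ \mu'\star\nu').\label{pl2}
\end{align}
\done

The plausible pairs form a compact set. Let $(\hat\mu,\hat\nu)$ be its lexicographically smallest element, or the uniform pair if the set is empty.

\head{Theorem 3. (Learning a Difference without Smoothness)}
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, we have $H(\hat\mu\star\hat\nu,\ \mu\star\nu)\le320\sqrt\varepsilon$.
\item[(b)] There are absolute constants $c_0,N_0>0$ with the following property. If $\kappa\equiv1$, $\Lambda\ge2$ and $N\ge k^2\vee N_0$, then every estimator $\hat w$ based on two independent i.i.d.\ samples of size $k$ satisfies
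\[
\sup_{\mu,\nu\in\mathcal S}\E\,H^2(\hat w,\mu\star\nu)\ge c_0\min\{1,(\log N)/k\}.
\]
\end{enumerate}
{\bf Proof.} See Appendix C. \done

Thus, for fixed $\Lambda$ and fixed accuracy, the number of samples needed grows like $\log N$. For $\kappa\equiv1$ and the $L_2$ loss, a bound like (a) can be had by thresholding empirical Fourier coefficients. However, an $L_2$ error of order $k^{-1/2}$ for the density guarantees only a {\it squared} Hellinger error of order $k^{-1/2}$. The information rate requires greater accuracy where $\mu\star\nu$ is small, and that set is unknown and may be very irregular. Lemma C1 supplies this accuracy.

\subsection{The Procedure with Features}
For arm $\omega$, let $J_\omega$ be the dimension of the space of polynomials of degree less than $\ell$ in $d_\omega$ variables. Fix $J_\omega$ points of $(0,1)^{d_\omega}$ whose values determine such a polynomial, and surround them by small disjoint cubes, which we call {\it sites}. If the sites are small enough, then for any probability measures $m_j$ on the sites and any $z\in[0,1]^{d_\omega}$ there are weights with
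\begin{equation}\label{interp}
P(z)=\sum_j\theta_j\int P\,dm_j\quad\text{for all such polynomials }P,\qquad|\theta_j|\lesssim1 .
\end{equation}
Indeed, the matrix of this linear system is a small perturbation of a fixed invertible matrix.

Let $C_0$ be a large constant, and let $\mathcal K$ be the set of powers of two in $[\log n,n/C_0]$. Put $R=L\log n$. Divide $[-R,R]$ into $N=\lceil2Rn^{1/s}\rceil$ equal bins, continue the grid over $\mathbb R$, and write $[y]$ for the left endpoint of the bin containing $y$. Split the data into two halves. For a feature vector $x$ and each $k\in\mathcal K$, proceed as follows.
\begin{enumerate}
\item {\it Localize.} For each arm, take a cube in $[0,1]^{d_\omega}$ of side $h_\omega=(C_0k/n)^{1/d_\omega}$ that contains the relevant coordinates of $x$, and rescale the sites into it. In each half of the data, keep the first $k$ subjects of that arm at each site. Their empirical feature distributions give weights for the point $x$ through (\ref{interp}). If some site has too few subjects, let $\hat q_k$ be $g_0(t)=e^{-|t|}/2$ and skip Steps 2--4.
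\item {\it Estimate the ranks.} In the first half, combine the empirical distribution functions of the outcomes at the sites with these weights, and clip to $[0,1]$. Call the result $\hat F_\omega$, and put $\kappa(y_0,y_1)=c(\hat F_0([y_0]),\hat F_1([y_1]))$.
\item {\it Estimate the differences.} In the second half, replace each outcome by its bin, or by a uniformly chosen one of the $N$ bins if it lies outside $[-R,R]$. For each control site $i$ and treated site $j$, apply the estimator of Theorem 3 with weights $\kappa/\|c\|_\infty$, $\Lambda=2RL+1$ and $\delta=n^{-3}$. Multiply its output by $\|c\|_\infty$. Spread each atom by the law of the difference of two uniform points in bins at that offset, and call the resulting function $\hat q_{ij}$.
\item {\it Interpolate.} With the weights of the second half, put $\hat q_k=\big(\sum_{i,j}\theta_{0i}\theta_{1j}\hat q_{ij}\big)_+$.
\end{enumerate}

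There are no observed effects on which to cross-validate $k$, so we compare the estimates with each other. Let $\sigma_k=(\log n)/\sqrt k$, and let $C_1$ be the constant in (\ref{each}) below. Select the largest $\hat k\in\mathcal K$ such that
\[
H(\hat q_{\hat k},\hat q_k)\le4C_1\sigma_k\quad\text{for all }k\in\mathcal K\text{ with }k\le\hat k .
\]
Normalize $\hat q_{\hat k}$ to a density $\bar q$, taking $\bar q=g_0$ if its integral is zero. The prediction is $\hat q(\cdot|x)=(1-1/n)\bar q+g_0/n$.

\head{Theorem 4. (Adaptation)} This rule depends on $c$, on the relevant coordinates and on $(d,\ell,L,\eta,s)$, but not on $\alpha_0$, $\alpha_1$ or $\gamma$. Uniformly over $\mathcal M$ and over $x\in[0,1]^d$,
\[
\E\,H^2\big(q(\cdot|x),\hat q(\cdot|x)\big)\lesssim\Big(\frac{\log^2n}{n}\Big)^{\beta},\qquad
\E\,\KL\big(q(\cdot|x)\,\|\,\hat q(\cdot|x)\big)\lesssim\Big(\frac{\log^2n}{n}\Big)^{\beta}\log n .
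\]
{\bf Proof.} See Appendix D. \done

A single parameter $k$ serves both arms, so the rule never has to decide which arm is rougher. The rule is defined through a feasibility problem, and we make no claim about its running time.

\section{Conclusions}
Under Conditions 1--4, the conditional law of an individual treatment effect can be learned at the regression rate of the more complex arm, up to logarithmic factors. This holds even when the two outcome laws can be learned only at a much slower rate. The dependence between the potential outcomes remains an assumption that the data cannot check. We leave open the exact logarithmic factor in Theorem 1, the case of unbounded copula densities, and the design of a practical prior that attains the rate uniformly over $\mathcal M$.

\appendices
\section{Proof of Theorem 1}
The upper bound follows from Theorem 4 by integrating over $x$.

For the lower bound, take $X$ uniform and any fixed admissible $\gamma$. Give one arm $\omega$ the law $\mathcal N(f(x),1)$, with $f$ in the unit $\alpha_\omega$-H\"older ball in its $d_\omega$ variables. Give the other arm the law $\mathcal N(0,1)$. These laws belong to $\mathcal M$ by the discussion after Condition 4.

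By Condition 2, $q(t|x)=q_*(t\mp f(x))$ for a known density $q_*$ with mean zero and second moment at most $4$. Write $q_u=q_*(\cdot\mp u)$. For $u,u'\in[-1,1]$, the Cauchy-Schwarz inequality gives
\[
|u-u'|=\Big|\int t\,(q_u-q_{u'})\,dt\Big|\le H(q_u,q_{u'})\,\big\|t(\sqrt{q_u}+\sqrt{q_{u'}})\big\|_2\le5H(q_u,q_{u'}).
\]
Given a predictive rule, let $\hat f(x)$ minimize $H(\hat q(\cdot|x),q_u)$ over $u\in[-1,1]$. Then
\[
|\hat f(x)-f(x)|^2\le100\,H^2\big(\hat q(\cdot|x),q(\cdot|x)\big)\le100\,\KL\big(q(\cdot|x)\,\|\,\hat q(\cdot|x)\big).
\]
The dataset can be simulated from $n$ observations of the Gaussian regression model with mean $f$. In that model the minimax integrated squared error is $\gtrsim n^{-2\alpha_\omega/(2\alpha_\omega+d_\omega)}$ \cite{Stone}. Taking the worse arm proves the lower bound. \done

\section{Proof of Theorem 2}
We use outcome laws that do not depend on $x$, so Condition 4 holds.

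\head{Lemma B1.} Let $A:\mathbb R^M\to L_2(\mathbb R)$ be linear, with operator norm $\|A\|$ and Hilbert-Schmidt norm $\|A\|_F$. Suppose that $w$ and all $w+Ae$, $e\in\{\pm1\}^M$, are densities bounded by $1$, and that $w\ge1/32$ on the support of every $Ae$. If $n\|A\|^2\le1/128$, then the minimax KL risk for estimating $w+Ae$ from $n$ samples is at least $\|A\|_F^2/8$.

\head{Proof.} Let $e$ be uniform, and let $\bar e$ be its posterior mean. By Pinsker's inequality and the independence of the coordinates of $e$,
\[
\E|\bar e|^2\le2I(e;\text{data})\le2n\,\E\,\KL(w+Ae\,\|\,w)\le64n\|A\|_F^2 .
\]
The Bayes risk for squared $L_2$ error is $\|A\|_F^2-\E\|A\bar e\|_2^2\ge\|A\|_F^2(1-64n\|A\|^2)\ge\|A\|_F^2/2$. Truncating an estimate at $1$ does not increase its Hellinger error, and after truncation $H^2$ is at least a quarter of the squared $L_2$ error. \done

Let $M$ be a power of two, and put $a=M^{-s}$. Let $\phi_j$ equal $1$ on the left half of $[(j-1)/M,j/M]$, equal $-1$ on the right half, and vanish elsewhere. Define
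\[
U=\tfrac14\mathbf 1_{[-2,2]},\qquad P_e=\frac a8\sum_{j=1}^Me_j\phi_j .
\]
For a sign vector $e$, we have $\|P_e(\cdot+u)-P_e\|_1\lesssim a\min(1,M|u|)\le|u|^s$. Hence $U+P_e$ is a density that satisfies Condition 3.

{\it Part (a).} Give the arm in question the density $U+P_e$ and the other arm the density $U$. Apply Lemma B1 with $w=U$ and $Ae=P_e$. Here $\|A\|^2=a^2/(64M)$ and $\|A\|_F^2=a^2/64$. Choosing $M$ of order $n^{1/(2s+1)}$, with a large enough constant, gives the claim.

{\it Part (b).} Let $r\in\{\pm1\}^M$ be the Rudin-Shapiro sequence, which satisfies $\sup_\vartheta|\sum_jr_j\exp(\mathrm ij\vartheta)|\le\sqrt{2M}$ \cite{Rudin}. Put $p_0=U+P_r$ and $p_1=U+P_e$, and write $(u\star v)(t)=\int u(y)v(y+t)\,dy$. The effect has density $w+Ae$, where $w=p_0\star U$ and $Ae=p_0\star P_e$. Every $Ae$ is supported in $[-2,3]$, where $w\ge\frac12U\star U\ge1/32$.

The Fourier transform of $P_r$ is $O(a/\sqrt M)$ uniformly. By Plancherel's identity, $\|P_r\star P_e\|_2^2\lesssim a^4|e|^2/M^2$ for all $e\in\mathbb R^M$. The functions $U\star\phi_j$ are $O(1/M)$ and have disjoint supports of length $2/M$, so $\|U\star P_e\|_2^2\lesssim a^2|e|^2/M^3$. Since $s\le1/2$ gives $a^2\ge1/M$, we obtain
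\[
\|A\|^2\lesssim a^4/M^2 .
\]
On $[-1,1]$ we have $U\star\phi_j=0$. The function $P_r\star\phi_j$ equals $ar_i/(8M)$ at $t=(j-i)/M$ for $i=1,\dots,M$, and it is $(a/2)$-Lipschitz. Its modulus is therefore at least $a/(16M)$ on a subset of $[-1,1]$ of measure $1/4$. Summing over $j$ gives $\|A\|_F^2\gtrsim a^4/M$. Lemma B1, with $M$ of order $n^{1/(4s+2)}$, now yields a risk $\gtrsim M^{-4s-1}$. \done

\section{Proof of Theorem 3}
Put $\lambda=\Lambda/N$. Products, quotients and roots of vectors are taken coordinatewise.

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} in the following form. Let $Z_i$ be independent centered $m_1\times m_2$ matrices with $\|Z_i\|\le K$. Suppose that $\|\sum_i\E Z_iZ_i^\top\|$ and $\|\sum_i\E Z_i^\top Z_i\|$ are at most $\sigma^2$. Then, with probability at least $1-(m_1+m_2)e^{-\tau}$,
\begin{equation}\label{bern}
\Big\|\sum_iZ_i\Big\|\le\sqrt{2\sigma^2\tau}+\tfrac23K\tau .
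\end{equation}

The first Lemma bounds a supremum over two arbitrary sets. The sizes of the sets do not appear in it.

\head{Lemma C1.} Let $\Psi\subset[-1,1]^{2N-1}$ and $\mathcal V\subset\mathcal S$ be nonempty and nonrandom. Suppose that $\langle\psi^2,\mu\star v\rangle\le V$ for all $\psi\in\Psi$ and $v\in\mathcal V$, where $V>0$. Then, with probability at least $1-3Ne^{-\tau}$,
\[
\sup_{\psi\in\Psi,\ v\in\mathcal V}\big|\langle\psi,(\mu_k-\mu)\star v\rangle\big|\le4\big(\sqrt{V\varepsilon}+\varepsilon\big).
\]
{\bf Proof.} Discard the coordinates $t$ at which every $\psi\in\Psi$ vanishes, and the coordinates $b$ at which every $v\in\mathcal V$ vanishes. Let $g$ maximize $\sum_t\log g_t$ over the closed convex hull of $\{\psi^2:\psi\in\Psi\}$. Let $u$ maximize $\sum_b\log u_b$ over the closed convex hull of $\mathcal V$. Each hull contains a vector whose remaining coordinates are all positive, so $0<g_t\le1$ and $0<u_b\le\lambda$. The derivatives at these maximizers in the directions $\psi^2-g$ and $v-u$ are nonpositive. Hence, for all $\psi\in\Psi$ and $v\in\mathcal V$,
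\begin{equation}\label{center}
\sum_t\psi_t^2/g_t\le2N,\qquad\sum_bv_b/u_b\le N .
\end{equation}
Define $\rho_t=(\mu\star u)(t)$ and $\chi_b=\sum_a\mu(a)\kappa(a,b)g_{b-a}$, with $g$ and $u$ equal to zero on discarded coordinates. The hypothesis is bilinear in $(\psi^2,v)$, so it extends to the two hulls. In particular,
\begin{equation}\label{deg}
\sum_t\psi_t^2\rho_t=\langle\psi^2,\mu\star u\rangle\le V,\qquad\sum_bv_b\chi_b=\langle g,\mu\star v\rangle\le V .
\end{equation}
Define smaller weights $\tilde g\le g$ and $\tilde u\le u$ by
\[
\frac1{\tilde g_t}=\frac1{g_t}+\frac{N\rho_t}V,\qquad\frac1{\tilde u_b}=\frac1{u_b}+\frac{N\chi_b}V .
\]
By (\ref{center}), (\ref{deg}) and $v_b\le\lambda$,
\begin{equation}\label{norms}
\big\|\psi/\sqrt{\tilde g}\big\|_2^2\le3N,\qquad\big\|v/\sqrt{\tilde u}\big\|_2^2\le2N\lambda .
\end{equation}

For $a\in\{1,\dots,N\}$, let $W(a)$ be the matrix with entries
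\[
W(a)_{tb}=\sqrt{\tilde g_t\tilde u_b}\ \kappa(a,b)\,\mathbf 1\{b-a=t\}.
\]
It has at most one nonzero entry in each row and in each column. Thus $\|W(a)\|\le\sqrt\lambda$, and both $W(a)W(a)^\top$ and $W(a)^\top W(a)$ are diagonal. Average these two matrices over $a\sim\mu$ and use $\kappa^2\le\kappa$. The diagonal entries of the averages are at most $\tilde g_t\rho_t\le V/N$ and $\tilde u_b\chi_b\le V/N$, respectively.

Centering decreases second moments in the semidefinite order. So (\ref{bern}) applies to $Z_i=W(A_i)-\E W(A_i)$ with $K=2\sqrt\lambda$ and $\sigma^2=kV/N$. Finally,
\[
\langle\psi,(\mu_k-\mu)\star v\rangle=\big(\psi/\sqrt{\tilde g}\big)^\top\Big(\frac1k\sum_iZ_i\Big)\big(v/\sqrt{\tilde u}\big).
\]
On the event in (\ref{bern}), the bounds (\ref{norms}) show that this is at most
\[
N\sqrt{6\lambda}\,\Big(\sqrt{\frac{2V\tau}{Nk}}+\frac{4\sqrt\lambda\,\tau}{3k}\Big)\le4\big(\sqrt{V\varepsilon}+\varepsilon\big)
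\]
in modulus, for all $\psi$ and $v$ at once. \done

\head{Lemma C2.} The true pair $(\mu,\nu)$ is plausible with probability at least $1-\delta$.

\head{Proof.} For nonnegative vectors $p,w$ we have $p\le2w+2(\sqrt p-\sqrt w)^2$. Hence, whenever $|\psi|\le1$,
\begin{equation}\label{move}
\langle\psi^2,p\rangle\le2\langle\psi^2,w\rangle+2H^2(p,w).
\end{equation}
Put $w=\mu\star\nu$. For each $r=2^j\varepsilon<40$, with $j\ge0$ an integer, let
\[
\Psi_r=\{\psi:|\psi|\le1,\ \langle\psi^2,w\rangle\le r\},\qquad\mathcal V_r=\{v\in\mathcal S:H^2(\mu\star v,w)\le r\}.
\]
These sets contain $0$ and $\nu$, respectively. By (\ref{move}), Lemma C1 applies to them with $V=4r$. Since $\varepsilon\ge1/k$, there are at most $7k$ values of $r$. By (\ref{eps}), the conclusion of Lemma C1 holds for all of them with probability at least $1-\delta/2$. We work on this event.

Fix $v\in\mathcal S$, and put $p=\mu\star v$, $p'=\mu_k\star v$ and $z=H(p',p)$. Note that $z^2\le2$. Inequality (\ref{pl1}) is immediate if $z\le\frac12H(p,w)$ or $z^2<\varepsilon$, so assume neither. Let
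\[
\psi=\frac{\sqrt{p'}-\sqrt p}{\sqrt{p'}+\sqrt p},\qquad\text{with }0/0=0 .
\]
Then $|\psi|\le1$, $\langle\psi,p'-p\rangle=z^2$ and $\langle\psi^2,p\rangle\le z^2$. Also $H^2(p,w)\le4z^2$. Exchanging $p$ and $w$ in (\ref{move}) gives $\langle\psi^2,w\rangle\le10z^2$.

Choose the level $r\in[10z^2,20z^2)$. Then $\psi\in\Psi_r$ and $v\in\mathcal V_r$, so
\[
z^2\le4\big(\sqrt{80z^2\varepsilon}+\varepsilon\big)\le40z\sqrt\varepsilon .
\]
Thus $z\le40\sqrt\varepsilon$, which proves (\ref{pl1}) for $(\mu,\nu)$. Exchanging the roles of the two samples proves (\ref{pl2}), again with probability at least $1-\delta/2$. \done

{\it Part (a).} On the event of Lemma C2, both $(\mu,\nu)$ and $(\hat\mu,\hat\nu)$ are plausible. Put
\[
z_1=H(\mu\star\nu,\ \hat\mu\star\nu),\qquad z_2=H(\hat\mu\star\nu,\ \hat\mu\star\hat\nu).
\]
Apply (\ref{pl1}) to both pairs with $v=\nu$, and apply (\ref{pl2}) to both pairs with $u=\hat\mu$. This gives
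\begin{align*}
z_1&\le H(\mu\star\nu,\mu_k\star\nu)+H(\mu_k\star\nu,\hat\mu\star\nu)\le80\sqrt\varepsilon+z_2/2,\\
z_2&\le H(\hat\mu\star\nu,\hat\mu\star\nu_k)+H(\hat\mu\star\nu_k,\hat\mu\star\hat\nu)\le80\sqrt\varepsilon+z_1/2 .
\end{align*}
Adding the two lines yields $z_1+z_2\le320\sqrt\varepsilon$, and the triangle inequality completes the proof.

{\it Part (b).} All constants in this part are absolute. Reducing the difference modulo $N$ does not increase Hellinger distance, so it suffices to bound the risk for the reduced law. We use densities with respect to the uniform law on $\mathbb Z_N$, write $\langle f\rangle$ for the average of $f$, and put $\mathcal Ff(\xi)=\langle f(y)\exp(-2\pi\mathrm i\xi y/N)\rangle$. Let
\[
m=\lceil10^4k/\log N\rceil,\qquad\Xi=\{1,\dots,\lfloor N/3\rfloor\}.
\]

For each $m$-element set $S\subset\Xi$, consider $f(y)=m^{-1/2}\sum_{\xi\in S}\pm\cos(2\pi\xi y/N)$. With random signs, $\E\langle f^2\rangle=1/2$ and $\E\langle f^4\rangle\le3$. By H\"older's inequality, some choice of signs has $\langle|f|\rangle\ge1/5$. Fix it, and put $\varphi=\operatorname{sign}f$. Then $\sum_{\xi\in S}|\mathcal F\varphi(\xi)|\ge\sqrt m/5$, while $\sum_\xi|\mathcal F\varphi(\xi)|^2\le1$. By the Cauchy-Schwarz inequality, $|\mathcal F\varphi|\ge1/(10\sqrt m)$ on at least $m/100$ elements of $S$.

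Give both arms the density $p_S=1+(\varphi-\langle\varphi\rangle)/4$, which takes values in $[1/2,3/2]$. The reduced difference has a density $q_S\le3/2$ with $\mathcal Fq_S=|\mathcal Fp_S|^2$. Thus $\mathcal Fq_S\ge1/(1600m)$ on at least $m/100$ elements of $S$. Since $\sum_\xi\mathcal Fq_S(\xi)\le2$, the set
\[
E_S=\{\xi:\mathcal Fq_S(\xi)\ge1/(3200m)\}
\]
has at most $6400m$ elements. If $|S'\cap E_S|<m/200$, then $\mathcal Fq_S$ and $\mathcal Fq_{S'}$ differ by at least $1/(3200m)$ at $m/200$ or more frequencies in $\Xi$. By Parseval's identity, $H^2(q_S,q_{S'})\gtrsim1/m$ in that case.

For fixed $S$, the fraction of sets $S'$ with $|S'\cap E_S|\ge m/200$ is at most
\[
2^m\big(6400m/|\Xi|\big)^{m/200}\le N^{-m/1000},
\]
because $m\lesssim\sqrt N$ and $N_0$ is large. Greedy selection therefore gives at least $N^{m/1000}\ge e^{10k}$ sets with pairwise squared distances $\gtrsim1/m$. For each of them, the law of the $2k$ observations has KL divergence at most $k/2$ from the uniform law. By Fano's inequality, every test among these sets has average error probability at least $1/2$. The risk is thus $\gtrsim1/m\gtrsim\min\{1,(\log N)/k\}$. \done

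\head{Remark.} Read the densities $p_S$ as histograms on $[0,1]$, and reduce the difference modulo $1$. Its Fourier coefficient at $\xi\in\Xi$ is $\mathcal Fq_S(\xi)$ times $[\sin(\pi\xi/N)/(\pi\xi/N)]^2\ge1/2$, so the separation persists. Take $k=n$ and $\log N\ge n$. This shows that, for $c\equiv1$, the minimax risk stays bounded away from zero if the modulus of continuity is removed from Condition 3.

\section{Proof of Theorem 4}
Fix $x$ and a law in $\mathcal M$, and write $q=q(\cdot|x)$. Put
\[
\zeta=\min_\omega\alpha_\omega/d_\omega,\qquad b_k=(k/n)^\zeta .
\]
Then $\beta=2\zeta/(2\zeta+1)$ and $h_\omega^{\alpha_\omega}\le C_0^\ell b_k$. Since $\sqrt c$ is Lipschitz and $c$ integrates to one, $\|c\|_\infty\lesssim1$. In Steps 1--4, which follow the steps of the procedure, the constants depend only on $(d,\ell,L,\eta,s)$.

{\it Step 1: the sites.} By Condition 1, a subject belongs to a given arm and site with probability at least a constant times $h_\omega^{d_\omega}=C_0k/n$. Choose $C_0$ so that the expected count in each half is at least $100k$. As $k\ge\log n$, Chernoff's bound shows that each count is at least $k$, except with probability at most $n^{-3}$.

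Condition on all features and assignments, and assume that the counts suffice. By unconfoundedness, the retained outcomes are independent with densities $p_\omega(\cdot|X_i)$. For either half, let $p_{\omega j}$ and $\pi_{\omega j}$ be the averages of $p_\omega(\cdot|X_i)$ and $\pi_\omega(\cdot|X_i)$ over the subjects retained at site $j$. Condition 4, the convexity of $H^2$ and (\ref{interp}) give
\begin{equation}\label{local}
H(p_{\omega j},\pi_{\omega j})\lesssim b_k,\qquad\pi_{\omega j}\le2\pi_\omega(\cdot|x),\qquad\sum_j\theta_{\omega j}\pi_{\omega j}=\pi_\omega(\cdot|x).
\end{equation}
All these functions have mass at most $(1+L)^2$. Their $L_1$ distances are therefore bounded by a constant times their Hellinger distances.

{\it Step 2: the ranks.} By (\ref{local}) and Condition 4, $\|\sum_j\theta_{\omega j}p_{\omega j}-p_\omega(\cdot|x)\|_1\lesssim b_k$. Apply Hoeffding's inequality at the quantiles of $p_{\omega j}$ of orders $i/k$, and use monotonicity between them. Except with probability $n^{-3}$, the empirical distribution function at site $j$ is uniformly within $O(\sigma_k)$ of its mean. Moreover, $F_\omega(\cdot|x)$ is $L$-Lipschitz and the bins have width at most $1/n$. Condition 2 now gives
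\begin{equation}\label{rank}
\sup_{y_0,y_1}\Big|\sqrt{\kappa(y_0,y_1)}-\sqrt{c\big(F_0(y_0|x),F_1(y_1|x)\big)}\Big|\lesssim b_k+\sigma_k .
\end{equation}

From now on, condition also on the first half. For functions on $\mathbb R$, define
\[
(u\star v)(t)=\int u(y)\,v(y+t)\,\kappa(y,y+t)\,dy .
\]
This is the image of the measure $u(y_0)v(y_1)\kappa(y_0,y_1)\,dy_0\,dy_1$ under subtraction. Hence, for nonnegative functions of bounded mass,
\begin{equation}\label{stable}
H(u\star v,u'\star v')\lesssim H(u,u')+H(v,v').
\end{equation}
For the same reason, (\ref{rank}) bounds $H(p_0(\cdot|x)\star p_1(\cdot|x),q)$. Writing $\tilde q=\pi_0(\cdot|x)\star\pi_1(\cdot|x)$, we obtain
\begin{equation}\label{target}
H(\tilde q,q)\lesssim b_k+\sigma_k .
\end{equation}

{\it Step 3: the differences.} Let $\Delta=2R/N\le n^{-1/s}$ be the bin width. The average law of the bin labels at a site has entries at most $L\Delta+1/N=\Lambda/N$, so it lies in $\mathcal S$. Let $\bar p_{\omega j}$ be the corresponding histogram density.

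Averaging a density $p$ over bins changes it in $L_1$ by at most $\Delta^{-1}\int_{|u|\le\Delta}\|p(\cdot+u)-p\|_1\,du$. By Condition 3, the mass of $p_{\omega j}$ outside $[-R,R]$ is at most $L/n$. Therefore
\[
H^2(\bar p_{\omega j},p_{\omega j})\le2L\Delta^s+2L/n\le4L/n .
\]
The function $\kappa$ is constant on products of bins. So $\bar p_{0i}\star\bar p_{1j}$ is obtained from the discrete product (\ref{star}) by the same Markov kernel that produces $\hat q_{ij}$ from its estimate. We have $\Lambda\lesssim\log n$ and $\log N\lesssim\log n$. Theorem 3(a) thus gives $H(\hat q_{ij},\bar p_{0i}\star\bar p_{1j})\lesssim\sigma_k$, except with probability $n^{-3}$. Combining this with (\ref{local}) and (\ref{stable}),
\begin{equation}\label{pairs}
H(\hat q_{ij},\tilde q_{ij})\lesssim b_k+\sigma_k,\qquad\text{where }\tilde q_{ij}=\pi_{0i}\star\pi_{1j}.
\end{equation}

{\it Step 4: interpolation.} By bilinearity and (\ref{local}), $\sum_{i,j}\theta_{0i}\theta_{1j}\tilde q_{ij}=\tilde q$ and $\tilde q_{ij}\le4\tilde q$. At a point $t$, put $z=\max_{i,j}|\sqrt{\hat q_{ij}}-\sqrt{\tilde q_{ij}}|$. Then $|\hat q_{ij}-\tilde q_{ij}|\le z^2+4z\sqrt{\tilde q}$. The weights are bounded, and taking the positive part can only reduce the error, so
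\[
|\hat q_k-\tilde q|\lesssim z^2+z\sqrt{\tilde q}.
\]
Use $(\sqrt u-\sqrt v)^2\le|u-v|$ where $\sqrt{\tilde q}\le z$, and $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$ elsewhere. In both cases $(\sqrt{\hat q_k}-\sqrt{\tilde q})^2\lesssim z^2$. Integrate over $t$, apply (\ref{pairs}) and (\ref{target}), and take a union bound over $\mathcal K$. For some $C_1=C_1(d,\ell,L,\eta,s)$, with probability $1-O(n^{-2})$,
\begin{equation}\label{each}
H(\hat q_k,q)\le C_1(b_k+\sigma_k)\qquad\text{for all }k\in\mathcal K .
\end{equation}

{\it Step 5: selection.} Let $k_*$ be the largest $k\in\mathcal K$ with $b_k\le\sigma_k$. For large $n$ it exists, and $\sigma_{k_*}^2$ is of order $(\log^2n/n)^\beta$. On the event (\ref{each}), every $k\le k_*$ in $\mathcal K$ has $H(\hat q_k,q)\le2C_1\sigma_k$. So $k_*$ passes the selection test, and $\hat k\ge k_*$. It follows that
\[
H(\hat q_{\hat k},q)\le H(\hat q_{\hat k},\hat q_{k_*})+H(\hat q_{k_*},q)\le6C_1\sigma_{k_*}.
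\]
Normalization at most doubles this distance, because $\sqrt q$ is a unit vector. Mixing with $g_0$ adds at most $\sqrt{2/n}$. Off the event (\ref{each}), the squared distance between the two densities is at most $2$. This proves the Hellinger bound.

{\it Step 6: the KL risk.} For $u\ge0$ and $v>0$,
\[
u\log(u/v)-u+v\le9\big(1+\log_+(u/v)\big)(\sqrt u-\sqrt v)^2 .
\]
For $u\le4v$, bound the left side by $(u-v)^2/v$. For $u>4v$, bound it by $u\log(u/v)$ and use $u\le4(\sqrt u-\sqrt v)^2$.

We have $q\le L\|c\|_\infty$ by (\ref{q}), and $\hat q\ge g_0/n$. Hence $\log_+(q/\hat q)\lesssim\log n+|t|$. Integrate the inequality above with $u=q$ and $v=\hat q$. Where $|t|>8L\log n$ and $q>\hat q$, bound $(\sqrt q-\sqrt{\hat q})^2$ by $q$. This gives
\[
\KL(q\,\|\,\hat q)\lesssim H^2(q,\hat q)\log n+\int_{|t|>8L\log n}|t|\,q(t)\,dt .
\]
By Condition 3 and the Cauchy-Schwarz inequality, $\int e^{|t|/(2L)}q(t)\,dt\le L$. The last integral is therefore $O(1/n)$. Taking expectations completes the proof. \done

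\end{document}
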